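# Size-Independent Synchronization Analysis of Vertex-Transitive Networks of Unbalanced Bistable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one coupling gain synchronizes diffusively coupled bistable systems on all the graphs of a family, however large they are. The compartments are identical two-species positive feedback motifs, in which one species diffuses and the two stable states have different potentials. The graphs are finite, connected, unweighted, vertex-transitive and of bounded degree. Let $n(\lambda)$ count the Laplacian eigenvalues in $[0,\lambda]$. If $n(2\lambda)\le Cn(\lambda)$ for small $\lambda$, uniformly over the family, then every such motif has a gain, independent of the graph, above which almost all solutions synchronize. If this doubling condition fails, a $C^1$-generic strictly monotone motif has stable non-synchronized equilibria at arbitrarily large gains. Rings of $N$ compartments satisfy the condition although their algebraic connectivity is of order $N^{-2}$. Cube-connected cycles violate it although theirs is of order $(\log N)^{-2}$. The gain is obtained by compactness and is not explicit.

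## I. Introduction

A positive feedback loop between two genes lets a cell hold one of two stable states, as in the toggle switch [2]. In a population of such cells, a diffusing signal can bring cells that have switched by mistake back into agreement with the others [3]. If the coupling is weak, regions in different states coexist indefinitely [4]. Cells can supply only a bounded coupling strength, while a population can be very large. It therefore matters whether the gain needed for agreement grows with the population.

Standard synchronization conditions bound from below the product of the gain $k$ and the algebraic connectivity $\lambda_2$; see for example [5]. For bistable motifs with one diffusing species, Villani and Scardovi [1] proved that all solutions approach the set of equilibria, and that all equilibria are synchronized once $k\lambda_2$ is large. For an all-to-all piecewise affine network they also found a second threshold, which removes only the stable non-synchronized equilibria. Their computations suggest that it already gives synchronization from almost every initial state, and they propose the gap between the two thresholds as a reason why known bounds are conservative. This leaves open which property of the graph governs the smaller threshold.

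In this paper we decide when that threshold stays bounded along a family of connected vertex-transitive graphs of bounded degree. We consider unbalanced motifs, which excludes a single equality among the parameters. The criterion is a doubling condition on the number of small Laplacian eigenvalues (Theorem II.1).

Our first result shows that doubling forces an algebraic structure. The graph consists of fibers with a uniform spectral gap, over a base whose symmetry group is nilpotent up to bounded index.

Our second result shows that this structure yields almost global synchronization at a size-independent gain. It covers Hill and piecewise affine regulation, and it also applies to lines and grids. On a ring, a bounded gain removes all stable patterns, whereas removing all non-synchronized equilibria takes a gain of order $N^2$.

Our last result is the converse. Without doubling, a $C^1$-generic strictly monotone motif has stable patterns at arbitrarily large gains.

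The closest earlier results concern continuous media. Casten and Holland [6] and Matano [7] excluded stable patterns in convex domains. Liu, Wang, Wei and Wu [8] proved that bounded stable solutions of unbalanced equations in $\mathbb R^d$ are constant, and Berestycki, Graham, Wei and Wu [9] extended this to the fractional Laplacian. Proposition V.1 below is a counterpart on nilpotent groups. It borrows from [8] the idea of using a Sternberg–Zumbrun inequality [10] to find places where a solution is almost monotone, and for tori with smooth motifs [8] could replace it. Our structure theorem rests on the theorem of Breuillard, Green and Tao [11]. In the opposite direction, Lee and Makarychev [12] bounded eigenvalue multiplicities using volume doubling. We know of no earlier characterization of size-independent synchronization for these networks.

Section II introduces the model and states the main theorem. Section III reduces almost global synchronization to the instability of equilibria. Sections IV, V and VI prove the three results above, and Section VII gives examples. The Appendix states the tools that we quote from group theory.

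## II. Families of Networks of Bistable Systems

### A. Unbalanced bistable motifs

Let $G$ be a finite connected unweighted graph with $N$ vertices and Laplacian $L$. We study the model of [1], with the synthesis rates absorbed into the regulatory functions:

$$
\dot X_1=-\gamma_1X_1+g_2(X_2)-kLX_1,\qquad \dot X_2=-\gamma_2X_2+g_1(X_1).\tag{1}
$$

Here $\gamma_1,\gamma_2,k>0$, and scalar functions act entrywise. We take $g_1:[0,\bar x_1]\to[0,\gamma_2\bar x_2]$ and $g_2:[0,\bar x_2]\to[0,\gamma_1\bar x_1]$, so the state space $[0,\bar x_1]^N\times[0,\bar x_2]^N$ is forward invariant. Equilibria correspond, through $u=X_1$, to the solutions of

$$
kLu=f(u),\qquad f(s):=g_2\big(g_1(s)/\gamma_2\big)-\gamma_1s.\tag{2}
$$

**Assumption 1.** The functions $g_1,g_2$ are continuous, piecewise $C^1$ with finitely many corners, and either both nondecreasing or both nonincreasing. The function $f$ has exactly three zeros $s_-<s_0<s_+$. No corner occurs at the corresponding equilibria, and $f'(s_\pm)<0<f'(s_0)$.

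**Assumption 2.** The motif is *unbalanced*: $\int_{s_-}^{s_+}f\neq0$.

At a corner, $g_i'$ denotes the one-sided derivative of smaller modulus, and $f'$ is defined by the chain rule. Thus $f'$ is bounded and lower semicontinuous, and it is the derivative of $f$ outside a finite set.

A motif satisfying Assumption 1 is *regular* if $g_1,g_2$ are $C^1$, have nowhere vanishing derivatives, and avoid the endpoints of their target intervals. For fixed $\gamma_i,\bar x_i$, the regular unbalanced motifs form an open subset $\mathcal U$ of $C^1\times C^1$.

By the maximum principle, solutions of (2) take values in $[s_-,s_+]$. When working with (2), we make an affine change of variable, possibly reversing orientation, so that the zeros of $f$ are $0<\theta<1$. Put $F(s)=\int_0^sf$. Under Assumption 2 we choose the orientation for which $F(1)>0$.

Fix $\ell$ with $|f'|\le\ell/2$. Then (2) becomes

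$$
u=R_kh(u),\qquad R_k=(I+kL/\ell)^{-1},\qquad h(s)=s+f(s)/\ell,\tag{3}
$$

with $1/2\le h'\le3/2$. The matrix $R_k$ is stochastic with positive entries. Hence distinct ordered solutions $u\le u'$ satisfy $u\ll u'$, meaning strict inequality in every entry.

For a solution $u$, let $\mu(u)$ be the largest eigenvalue of $\operatorname{diag}f'(u)-kL$. It is simple and has a positive eigenvector $\psi$.

Replacing $X_2$ by $\bar x_2\mathbf 1-X_2$ if necessary, we may assume that both $g_i$ are nondecreasing. The flow then preserves $\le$ and $\ll$. At an equilibrium define the Metzler matrix

$$
J=\begin{bmatrix}-\gamma_1I-kL&Q_2\\ Q_1&-\gamma_2I\end{bmatrix},\qquad Q_i=\operatorname{diag}g_i'(X_i).
$$

If $\mu(u)<0$, then $J$ maps $(\psi,(Q_1/\gamma_2+\varepsilon I)\psi)$ to a strictly negative vector for small $\varepsilon>0$, so $J$ is Hurwitz. Such an equilibrium is exponentially stable provided it involves no corner. This applies to the synchronized equilibria $P_\pm$ given by $s_\pm$.

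### B. Families of interconnections

We say that (1) *synchronizes almost globally* if Lebesgue almost every solution converges to $P_-$ or $P_+$. Let $E(\lambda)$ be the span of the eigenvectors of $L$ with eigenvalue at most $\lambda$, and let $n(\lambda)=\dim E(\lambda)$.

**Definition II.1.** A family $\mathcal F$ of graphs is *spectrally doubling* if there are $C_0\ge1$ and $\lambda_*>0$ such that every $G\in\mathcal F$ satisfies

$$
n(2\lambda)\le C_0\,n(\lambda)\qquad\text{for }0<\lambda\le\lambda_*.
$$

A uniform lower bound on $\lambda_2$ is the special case in which $n\equiv1$ near zero.

**Theorem II.1.** *Let $\mathcal F$ be a family of finite connected unweighted vertex-transitive graphs of bounded degree.*

*(a) Suppose that $\mathcal F$ is spectrally doubling. For every motif satisfying Assumptions 1 and 2 there are $k^*,\eta>0$ such that, for all $G\in\mathcal F$ and $k\ge k^*$, the network synchronizes almost globally, and every equilibrium other than $P_\pm$ has $\mu\ge\eta$.*

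*(b) Suppose that $\mathcal F$ is not spectrally doubling. Then every motif in a dense $G_\delta$ subset of $\mathcal U$ has the following property. For each $k^*$ there are $G\in\mathcal F$ and $k>k^*$ for which (1) has an exponentially stable non-synchronized equilibrium.*

Part (a) follows from Theorems III.1, IV.1 and V.1. Part (b) is proved in Section VI.

## III. Convergence Analysis

The next result allows corners and continua of equilibria. Its proof adapts the order argument of Hirsch [13].

**Theorem III.1.** *Let Assumption 1 hold and let $G$ be any finite connected graph. If $\mu(u)>0$ for every solution $u\not\equiv0,1$ of (2), then (1) synchronizes almost globally.*

*Proof.* Let $\mathcal K$ be the compact set of equilibria other than $P_\pm$. Let $\mathcal Z$ be the closed set of initial states not attracted to $P_\pm$. By [1, Theorem III.1], every $\omega$-limit set of (1) consists of equilibria. Solutions in $\mathcal Z$ therefore approach $\mathcal K$.

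*1) No two points of $\mathcal K$ are ordered.* Suppose that $u\ll u'$ are solutions of (2) other than $0,1$. Since $\mu(u)>0$ and $f'$ is lower semicontinuous, $v=u+\varepsilon\psi$ satisfies $kLv\ll f(v)$ and $v\le u'$ for small $\varepsilon$. The iterates of $v$ under $R_kh$ increase to a solution $\bar u$ with $v\ll\bar u\le u'$.

Then $\mu(\bar u)>0$ as well. Subtracting a small multiple of its positive eigenvector gives $v'$ with $v\le v'\ll\bar u$ and $kLv'\ge f(v')$. All iterates of $v$ stay below $v'$, a contradiction.

*2) Ordered solutions separate near $\mathcal K$.* Fix a point of $\mathcal K$. The largest eigenvalue of $Q_1Q_2/(\gamma_2+\tau)-\gamma_1I-kL$ is nonincreasing in $\tau$ and equals $\mu>0$ at $\tau=0$. It therefore equals $\tau$ for some $\tau>0$. If $\psi_\tau\gg0$ is its eigenvector, then $\Psi=(\psi_\tau,Q_1\psi_\tau/(\gamma_2+\tau))$ satisfies $J\Psi=\tau\Psi$. Since $e^J(\mathbf1,0)\ge c\Psi$ for some $c>0$, the first block of $e^{TJ}(\mathbf1,0)$ exceeds $3\cdot\mathbf 1$ for some $T\ge1$.

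Let $X\ll X'$ be two solutions and put $m(t)=\min_i(X_1'-X_1)_i(t)>0$. Their difference solves the linear system obtained from $J$ by replacing the $Q_i$ with diagonal matrices of difference quotients. If both solutions start close enough to the chosen equilibrium, these matrices are at least $(Q_i-\varepsilon I)_+$ on $[0,T]$. For small $\varepsilon$, comparison gives $m(T)\ge2m(0)$.

*3) Conclusion.* Suppose that $X\ll X'$ both lie in $\mathcal Z$. By step 1, their distance tends to zero. By step 2 and the compactness of $\mathcal K$, $m(t)$ is unbounded, which is impossible. Thus $\mathcal Z$ meets each line parallel to $(\mathbf1,\mathbf1)$ at most once, and it has measure zero. ∎

## IV. Spectral Analysis

**Theorem IV.1.** *Let $\mathcal F$ be a spectrally doubling family of finite connected vertex-transitive graphs. There are integers $p,q$ and $\bar\lambda>0$ such that, for every $G\in\mathcal F$, the group $\Gamma=\operatorname{Aut}(G)$ has a normal subgroup $H$ with these properties:*

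*(i) $H$ fixes every vector of $E(\bar\lambda)$;*

*(ii) $\Gamma/H$ has a nilpotent subgroup of step at most $p$ and index at most $q$.*

### A. Invariant kernels

A *kernel* is a $\Gamma$-invariant positive semidefinite matrix $K$ with unit diagonal. Its energy is

$$
e(K)=\operatorname{tr}(LK)/N=\sum_{y\sim x}\big(1-K(x,y)\big),
$$

which does not depend on $x$. The entrywise product $K\circ K'$ of two kernels is a kernel. Moreover $e(K\circ K')\le e(K)+e(K')$, because $1-ab\le(1-a)+(1-b)$ for $a,b\le1$.

A nonzero $\Gamma$-invariant subspace $U\subset E(\lambda)$, with orthogonal projection $\Pi_U$, gives the kernel $K_U=(N/\dim U)\Pi_U$. It satisfies

$$
e(K_U)\le\lambda,\qquad\sum_yK_U(x,y)^2=N/\dim U.\tag{4}
$$

**Lemma IV.1.** *If $e(K)\le\lambda$ and the range of $K$ lies in an $L$-invariant subspace $W$, then*

$$
\sum_yK(x,y)^2\ge\frac{N}{4\dim\big(W\cap E(2\lambda)\big)}.
$$

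*Proof.* Let $\Pi$ be the projection onto $W\cap E(2\lambda)$. We have $2\lambda\operatorname{tr}((I-\Pi)K)\le\operatorname{tr}(LK)\le\lambda N$, so $\operatorname{tr}(\Pi K)\ge N/2$. By Cauchy–Schwarz, $\operatorname{tr}(\Pi K)^2\le\operatorname{rank}\Pi\cdot N\sum_yK(x,y)^2$. ∎

### B. Proof of Theorem IV.1

We build an approximate group from a high power of a kernel, in the spirit of [14]. Put $r=1/(7C_0)$. Choose $m=2^j\ge2$ such that

$$
(1-r^2/16)^{2m}\le1/(8C_0^{j+1}).
$$

Let $\lambda\le\lambda_*/m$, $n=n(\lambda)$ and $K=K_{E(\lambda)}$. The function $\varrho=\sqrt{2-2K}$ is an invariant pseudometric. Fix a vertex $o$ and set $S_t=\{\sigma\in\Gamma:\varrho(o,\sigma o)\le t\}$. These sets are symmetric and satisfy $S_tS_{t'}\subset S_{t+t'}$.

*1) $S_r$ is an approximate group.* By (4), $|S_1|\le4|\Gamma|/n$. The kernel $K'$ with entries $K(x,y)\big((1+K(x,y))/2\big)^m$ has energy at most $m\lambda$. Lemma IV.1 and doubling give

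$$
\sum_yK'(o,y)^2\ge\frac{N}{4C_0^{j+1}n}.
$$

Since $(1+K)/2=1-\varrho^2/4$, the vertices with $\varrho(o,y)>r/2$ contribute at most half of this lower bound, by (4) and the choice of $m$. Hence $|S_{r/2}|\ge|\Gamma|/(8C_0^{j+1}n)$.

Take a maximal set $Y\subset S_r^2$ whose translates $yS_{r/2}$ are disjoint. They lie in $S_1$, so $|Y|\le32C_0^{j+1}$, and maximality gives $S_r^2\subset YS_r$. Thus $S_r$ is a $64C_0^{j+1}$-approximate group.

*2) Construction of $H$.* Theorem A.1 provides $H_0\lhd\Gamma_0\le\Gamma$ such that $H_0\subset S_{4r}$, the group $\Gamma_0/H_0$ is nilpotent of step at most $p$, and $q_0$ left cosets of $\Gamma_0$ cover $S_r$. The numbers $p,q_0$ depend only on $C_0$. We may therefore now fix

$$
\lambda=\min\{\lambda_*/m,\ r^2/(2q_0^2)\}.
$$

The set $\Sigma=\{\sigma:\sigma o=o\text{ or }\sigma o\sim o\}$ generates $\Gamma$. It lies in $S_{\sqrt{2\lambda}}$ by (4), so $\Sigma^{q_0}\subset S_r$. The number of cosets in $\Sigma^i\Gamma_0$ increases strictly with $i$ until they fill $\Gamma$. Hence $[\Gamma:\Gamma_0]\le q_0$.

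The normal core of $\Gamma_0$ has index at most $q=q_0!$. Let $H$ be the $(p+1)$th term of its lower central series. Then $H\lhd\Gamma$, $H\subset H_0$, and (ii) holds.

*3) The spectral gap.* Let $W_1$ be the space of $H$-invariant functions, $W_2=W_1^\perp$, and $n_i(t)=\dim(W_i\cap E(t))$. Both spaces are invariant under $L$ and $\Gamma$. Taking the trace of averaging over $H$ on $E(\lambda)$, and using normality, we get

$$
n_1(\lambda)=\frac n{|H|}\sum_{\sigma\in H}K(o,\sigma o)\ge(1-8r^2)n.
$$

Thus $n_2(\lambda)\le8r^2n$.

Suppose that $n_2(\lambda/4)\ge1$, and let $K_i$ be the kernel of $W_i\cap E(\lambda/4)$. The kernel $K_1\circ K_2$ has energy at most $\lambda/2$ and range in $W_2$. Its squared row norm is at most $N/n_1(\lambda/4)$. Lemma IV.1 gives $n_1(\lambda/4)\le4n_2(\lambda)$, and therefore

$$
n/C_0^2\le n(\lambda/4)\le5n_2(\lambda)\le40r^2n.
$$

This contradicts the choice of $r$. So (i) holds with $\bar\lambda=\lambda/4$. ∎

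## V. Synchronization Analysis

**Theorem V.1.** *Let Assumptions 1 and 2 hold, and fix $D,p,q,\bar\lambda$. There are $k^*,\eta>0$ with the following property. Let $G$ be a finite connected graph of degree $D$, with a transitive group $\Gamma$ of automorphisms and a normal subgroup $H$ satisfying (i) and (ii) of Theorem IV.1. If $k\ge k^*$, then every solution $u\not\equiv0,1$ of (2) has $\mu(u)\ge\eta$.*

The proof has three parts. We first prove a Liouville theorem on nilpotent Lie groups. We then transfer it, for large $k$, to one infinite Cayley graph. Finally, we lift the equilibria of all the finite networks to that graph.

### A. The limit equation

Let $\mathbb G$ be a Carnot group, with Haar measure $dx$ and left-invariant distance $|x^{-1}y|$ (Appendix B). Let $\rho>0$ satisfy $\rho(x^{-1})=\rho(x)$, $\int\rho=1$ and $\int e^{c|x|}\rho<\infty$ for some $c>0$. Put $R\phi(x)=\int\rho(x^{-1}y)\phi(y)\,dy$.

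**Proposition V.1.** *Let Assumptions 1 and 2 hold. Suppose that a measurable $u:\mathbb G\to[0,1]$ satisfies*

$$
u=Rh(u),\qquad\langle\phi,R\phi\rangle\le\int\frac{\phi^2}{h'(u)}\quad\text{for all }\phi\in L^2(\mathbb G).\tag{5}
$$

*Then $u\equiv0$ or $u\equiv1$.*

*Proof.* Let $\mathcal S$ be the set of solutions of (5). It is invariant under left translations. For bounded $\phi$,

$$
|R\phi(xz)-R\phi(x)|\le\omega(z)\|\phi\|_\infty,\qquad\omega(z):=\|\rho(z^{-1}\cdot)-\rho\|_1,\tag{6}
$$

and $\omega(z)\to0$ as $z\to e$. Since $1/h'$ is bounded and upper semicontinuous, $\mathcal S$ is compact under locally uniform convergence.

Balls of radius $a$ have volume proportional to $a^d$, so

$$
\langle1_B,R1_B\rangle/|B|\to1\quad\text{as the radius of the ball }B\text{ tends to infinity}.\tag{7}
$$

As $h'(\theta)>1$, the only constants in $\mathcal S$ are $0$ and $1$. The equation also gives $f(\sup u)\ge0\ge f(\inf u)$. Hence

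$$
\inf u\le\theta\le\sup u\qquad\text{if }u\not\equiv0,1.\tag{8}
$$

Choose connected normal subgroups $\{e\}=Z_0\subset Z_1\subset\dots\subset Z_{\dim\mathbb G}=\mathbb G$ such that $Z_{j+1}/Z_j\cong\mathbb R$ is central in $\mathbb G/Z_j$. We show by downward induction on $j$ that every $Z_j$-invariant $u\in\mathcal S$ is $0$ or $1$. This holds for $Z_j=\mathbb G$.

Assume it for $j+1$, and suppose that $u\not\equiv0,1$ is $Z_j$-invariant. Let $z_t$ be a one-parameter subgroup generating $Z_{j+1}$ modulo $Z_j$. Then $u(z_tx)=u(xz_t)$.

*1) The derivative along $z_t$.* Put $v_t=u(z_t\cdot)-u=R\big(h(u(z_t\cdot))-h(u)\big)$. By (6),

$$
|v_t(xz)-v_t(x)|\le2\omega(z)\|v_t\|_\infty.
$$

We use a Gleason-type estimate (compare [11, Section 8]). Fix $t_0>0$ with $\omega(z_t)\le1/4$ on $[0,t_0]$, and let $t=t_0/m$. In the sum $v_{t_0}(x)=\sum_{i<m}v_t(xz_{it})$, each term is within $\|v_t\|_\infty/2$ of $v_t(x)$. Since $|v_{t_0}|\le1$, it follows that $\|v_t\|_\infty\le2/m$.

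The functions $v_t/t$ are therefore bounded and uniformly equicontinuous. A subsequential limit $w$ satisfies

$$
u(xz_t)-u(x)=\int_0^tw(xz_\tau)\,d\tau.\tag{9}
$$

The set where $u$ is at a corner of $h$ and $w\ne0$ meets each orbit of $z_t$ in a countable set, so it is null. Differentiating the equation by dominated convergence gives $w=Rv$, where $v=h'(u)w$.

*2) A monotone limit of translates.* Let $\chi=e^{-\varepsilon|x|}$ with $\varepsilon$ small, and let $d\pi=\rho(x^{-1}y)\,dx\,dy$, a symmetric measure. Testing (5) with $\chi|v|$ gives

$$
\iint\chi(x)\chi(y)|v(x)v(y)|\,d\pi\le\int\chi^2vw=\frac12\iint\big(\chi(x)^2+\chi(y)^2\big)v(x)v(y)\,d\pi.
$$

Subtract $\iint\chi(x)\chi(y)v(x)v(y)\,d\pi$ from both sides, and use

$$
(\chi(x)-\chi(y))^2\le\varepsilon^2|x^{-1}y|^2e^{\varepsilon|x^{-1}y|}\chi(x)\chi(y).
$$

With Young's inequality and the bounds on $h'$, this yields

$$
\iint\chi(x)\chi(y)\big(w(x)w(y)\big)_-\,d\pi\le C\varepsilon^2\int\chi^2w^2.\tag{10}
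$$

Choose $\delta>0$ such that $\delta<\theta<1-\delta$ and $h'\le1-\delta$ on $[0,\delta]\cup[1-\delta,1]$. The open set $\Omega=\{\delta<u<1-\delta\}$ is nonempty by (8). Jensen's inequality gives $w^2\le R(v^2)$, and also $R(\chi^2)\le(1+C\varepsilon)\chi^2$. Therefore

$$
\int\chi^2w^2\le(1+C\varepsilon)\int\chi^2h'(u)^2w^2.
$$

For small $\varepsilon$, the part of the right side outside $\Omega$ can be absorbed on the left. Since $w$ is bounded, $\int\chi^2w^2\le C\int_\Omega\chi^2$.

Define $\Delta_a(z)=\iint_{B(z,a)^2}(w(x)w(y))_-\,d\pi$. By Fubini's theorem and (10),

$$
\int_\Omega\chi^2\Delta_a\le C_a\varepsilon^2\int_\Omega\chi^2.
$$

So $\inf_\Omega\Delta_a=0$ for every $a$. Choose $x_a\in\Omega$ with $\Delta_a(x_a)\le1/a$. Along a sequence $a\to\infty$, the functions $u(x_a\cdot)$ and $w(x_a\cdot)$ converge locally uniformly to $\hat u$ and $\hat w$.

The limit $\hat u\in\mathcal S$ is $Z_j$-invariant, and $\hat u(e)\in[\delta,1-\delta]$. Since $\rho>0$, we have $\hat w(x)\hat w(y)\ge0$ for all $x,y$. By (9), after reversing $t$ if necessary, $\hat u(z_t\cdot)$ is nondecreasing in $t$.

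Its limits as $t\to\pm\infty$ belong to $\mathcal S$ and are $Z_{j+1}$-invariant. By the induction hypothesis, and because $0<\hat u(e)<1$, they are $0$ at $-\infty$ and $1$ at $+\infty$.

*3) An unbalanced front cannot be stationary.* We compare energies along the monotone family, as in [15]. Put $y_t=h(\hat u(z_t\cdot))$ and $\Theta(s)=\int_0^sh^{-1}$. Then $\Theta'(y_t)=Ry_t$. For a ball $B$, let

$$
\mathcal E(t)=\int_B\Theta(y_t)-\tfrac12\langle1_By_t,R(1_By_t)\rangle.
$$

This function is Lipschitz, and $\mathcal E'(t)=\int_B\dot y_t\,R(1_{B^c}y_t)\ge0$ almost everywhere. Comparing $t=-\infty$ with $t=+\infty$ gives $\Theta(1)|B|\ge\frac12\langle1_B,R1_B\rangle$. By (7), $\Theta(1)\ge1/2$. But

$$
\Theta(1)=1-\int_0^1h=\tfrac12-F(1)/\ell<\tfrac12.
$$

This contradiction completes the induction. ∎

### B. Large gains on a fixed Cayley graph

Let $\Lambda$ be the group associated with $D,p,q$ in Appendix B, with generators $a_1,\dots,a_D$ and word length $|x|$. Define

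$$
L_\Lambda\phi(x)=\tfrac12\sum_{i,\pm}\big(\phi(x)-\phi(xa_i^{\pm1})\big).
$$

**Proposition V.2.** *Under Assumptions 1 and 2 there are $k_0,\eta>0$ with the following property. Let $k\ge k_0$, and let $u:\Lambda\to[0,1]$ solve $kL_\Lambda u=f(u)$. If $(f'(u)-kL_\Lambda)\psi\le\eta\psi$ for some bounded $\psi>0$, then $u\equiv0$ or $u\equiv1$.*

*Proof.* Let $\nu=\frac12\delta_e+\frac1{4D}\sum_{i,\pm}\delta_{a_i^{\pm1}}$, $r^2=2Dk/\ell$ and $\tau=r^2/(1+r^2)$. The resolvent $R_k=(I+kL_\Lambda/\ell)^{-1}$ has the symmetric kernel $\rho_k(x^{-1}y)$, where

$$
\rho_k=(1-\tau)\sum_{j\ge0}\tau^j\nu^{*j}.
$$

Sum the bounds of Theorem B.1 over $j$. For each generator $a$, each $\varepsilon\in(0,1)$ and all large $r$, we obtain

$$
\sum_x|\rho_k(xa)-\rho_k(x)|\le\frac Cr,\qquad\sum_xe^{c|x|/r}\rho_k(x)\le C,\qquad\sum_{|x|\le\varepsilon r}\rho_k(x)\le C\sqrt\varepsilon.\tag{11}
$$

For the last bound, split the sum over $j$ at $\varepsilon r^2$. On the annulus $\varepsilon r\le|x|\le r/\varepsilon$ we also obtain

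$$
C_\varepsilon^{-1}\le r^d\rho_k(x)\le C_\varepsilon,\qquad r^d|\rho_k(xa)-\rho_k(x)|\le C_\varepsilon/r.\tag{12}
$$

By symmetry, the same difference bounds hold with $ax$ in place of $xa$.

Suppose that the proposition fails. Then there are solutions $u_k\not\equiv0,1$, with functions $\psi_k$, along a sequence with $k\to\infty$ and $\eta_k\to0$. By (3) and (11), $|u_k(xa)-u_k(x)|\le C/r$. Since (8) also holds on $\Lambda$, we may translate so that $u_k(e)\to\theta$.

Put $b_k=h'(u_k)-\eta_k/\ell$. The hypothesis on $\psi_k$ gives $R_k(b_k\psi_k)\le\psi_k$. The Schur test with weight $b_k\psi_k$ then gives, for finitely supported $\phi$,

$$
\langle\phi,R_k\phi\rangle\le\sum_x\phi(x)^2/b_k(x).\tag{13}
$$

Let $\iota_r:\Lambda\to\mathbb G$ be the rescaling maps of Appendix B. By Arzelà–Ascoli, along a subsequence, $u_k-u\circ\iota_r\to0$ uniformly on each ball $|x|\le r/\varepsilon$. Likewise $r^d\rho_k-\rho\circ\iota_r\to0$ uniformly on each annulus. Here $u$ is Lipschitz, and $\rho$ is continuous, positive and symmetric on $\mathbb G\setminus\{e\}$.

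By (11), $\rho$ has integral one and a finite exponential moment. By the two-sided difference bounds in (12),

$$
r^d\rho_k(x^{-1}y)=\rho\big(\iota_r(x)^{-1}\iota_r(y)\big)+o(1)
$$

uniformly when $x^{-1}y$ lies in an annulus. The remaining pairs contribute arbitrarily little as $\varepsilon\to0$, again by (11).

The sums in (3) and (13) are thus Riemann sums, and we can pass to the limit. In (13) we take $\phi\circ\iota_r$ with $\phi\in C_c(\mathbb G)$, multiply by $r^{-d}$, and use the upper semicontinuity of $1/h'$. By density, $u$ satisfies (5). Since $u(e)=\theta$, this contradicts Proposition V.1. ∎

### C. Proof of Theorem V.1

Take $k_0,\eta$ from Proposition V.2, and let $k\ge k^*=\max\{k_0,\ell/\bar\lambda\}$.

We first apply the argument of [1, Theorem IV.1] along the orbits of $H$. Write a solution as $u=u_1+u_2$, where $u_1$ is its average over $H$. Then $u_2$ is orthogonal to $f(u_1)$ and, by (i), to $E(\bar\lambda)$. Therefore

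$$
k\bar\lambda\|u_2\|^2\le k\langle Lu,u_2\rangle=\langle f(u)-f(u_1),u_2\rangle\le\tfrac\ell2\|u_2\|^2.
$$

So $u$ is $H$-invariant. Its positive eigenvector $\psi$ is also $H$-invariant, by uniqueness.

Fix a vertex $o$. The symmetric set $\{\sigma\in\Gamma:\sigma o\sim o\}$ is a union of $D$ left cosets of the stabilizer of $o$, and also of $D$ right cosets. Hall's marriage theorem gives common representatives $\sigma_1,\dots,\sigma_D$. Both $(\sigma_io)_i$ and $(\sigma_i^{-1}o)_i$ then list the neighbors of $o$.

By (ii) and Appendix B, the assignment $a_i\mapsto\sigma_iH$ defines a homomorphism $x\mapsto\bar x$ from $\Lambda$ to $\Gamma/H$. An $H$-invariant function $\phi$ on $G$ lifts to $\tilde\phi(x)=\phi(\bar xo)$, and $L_\Lambda\tilde\phi=\widetilde{L\phi}$.

If $\mu(u)<\eta$, Proposition V.2 applies to $\tilde u$ and $\tilde\psi$. It gives $u(o)\in\{0,1\}$, and strict ordering then gives $u\equiv0$ or $u\equiv1$. ∎

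Only finitely many degrees occur in $\mathcal F$, so Theorem II.1(a) follows.

*Remark.* For a motif in $\mathcal U$, one gain $k^*$ serves a whole $C^1$ neighborhood. Indeed, the proof of Proposition V.2 is unchanged if the normalized functions $f$ vary along the sequence and converge in $C^1[0,1]$.

## VI. Multistability Analysis

We now show that the absence of stable patterns forces doubling. The intermediate quantity is the profile

$$
\mathcal V(\lambda)=\min\{\|\varphi\|_1^2:\ \varphi\ge0,\ \|\varphi\|_2=1,\ \langle\varphi,L\varphi\rangle\le\lambda\}.
$$

It is nonincreasing and at most $N$. For infinite groups, profiles of this kind are compared with the spectral distribution in [16].

In this section a *stable pattern* is a nonconstant solution of (2) with $\mu<0$, and $\|\cdot\|$ is the Euclidean norm. For a regular motif, the normalized $f$ is defined on an interval $\mathcal I$ that contains $[0,1]$ in its interior. Every $\tilde f$ close to $f$ in $C^1(\mathcal I)$ comes from a nearby motif: in the original variables, take $\tilde g_1(s)=\gamma_2g_2^{-1}(\tilde f(s)+\gamma_1s)$. We write

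$$
\mathcal D(v)=\tfrac12\langle v,Lv\rangle,\qquad\mathcal P(v)=\sum_iF(v_i).
$$

The next result does not require transitivity. Its proof penalizes the constrained variational problem of Berestycki and Lions [17].

**Proposition VI.1.** *Let $\mathcal O\subset\mathcal U$ be open and nonempty, and let $k_0>0$. There are $C_1,\lambda_0>0$ with the following property. If $G$ is a finite connected graph on which no motif in $\mathcal O$ has a stable pattern at any gain $k>k_0$, then*

$$
\mathcal V(\lambda/2)\le C_1\mathcal V(\lambda)\qquad\text{for }0<\lambda\le\lambda_0.\tag{14}
$$

*Proof.* Fix a motif in $\mathcal O$. For $M\le\theta^2N$, let $\kappa(M)$ be the supremum of $\mathcal P(v)/\mathcal D(v)$ over $v\in\mathcal I^N$ with $\|v\|^2\le M$ and $\mathcal P(v)>0$. Set $\kappa(M)=0$ if there is no such $v$.

Let $\theta'\in(\theta,1)$ be the zero of $F$. Every admissible $v$ lies in the compact set $\{\max v\ge\theta',\ \|v\|^2\le\theta^2N\}$, which contains no constant vector. So $\kappa(M)$ is finite, and it is attained when positive.

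*1) Comparison of $\kappa$ and $\mathcal V$.* Let $v$ attain $\kappa(M)>0$ and put $\varphi=(v-\theta)_+$. Its support has at most $M/\theta^2$ points. Also $\langle\varphi,L\varphi\rangle\le2\mathcal D(v)$ and $\mathcal P(v)\le\ell\|\varphi\|^2/4$. Hence

$$
\mathcal V\big(\ell/\kappa(M)\big)\le M/\theta^2.\tag{15}
$$

Conversely, let $\varphi$ attain $\mathcal V(\lambda)$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[1+\varepsilon,\infty)$. Since $F(1)>0$, we can fix $\varepsilon$ so small that $\beta=\int_0^\infty tF(\chi(1/t))\,dt>0$. For $v_t=\chi(\varphi/t)$,

$$
\int_0^\infty t\,\mathcal P(v_t)\,dt=\beta,\qquad\int_0^\infty t\,\mathcal D(v_t)\,dt\le C\lambda.
$$

The inequality holds because $a\mapsto\chi(a/\cdot)$ is Lipschitz into $L^2(t\,dt)$, the norm of its derivative being independent of $a$.

The support of $v_t$ has at most $\|\varphi\|_1/t$ points. Thus the range $t\le t_0:=\beta/(2F(1)\|\varphi\|_1)$ contributes at most $\beta/2$ to the first integral. Some $t\ge t_0$ therefore satisfies $\mathcal P(v_t)>\beta\,\mathcal D(v_t)/(4C\lambda)$, and $\|v_t\|^2\le\|\varphi\|_1/t_0$. With constants depending only on $f$, this proves

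$$
\kappa\big(C_2\mathcal V(\lambda)\big)\ge c_2/\lambda\qquad\text{whenever }C_2\mathcal V(\lambda)\le\theta^2N.\tag{16}
$$

*2) Slow growth of $\kappa$ creates a stable pattern.* We claim that there is $\alpha\in(0,1)$, depending only on the motif and $\mathcal O$, such that

$$
\kappa(M_2)\ge\tfrac12(M_2/M_1)^\alpha\kappa(M_1)\quad\text{if }M_1\le M_2\le\theta^2N\text{ and }\kappa(M_1)>2k_0.\tag{17}
$$

Suppose that the inequality fails for a given $\alpha$. Let $u$ maximize

$$
\mathcal J(v)=\frac{\mathcal P(v)}{\mathcal D(v)}\big(1+\|v\|^2/M_1\big)^{-\alpha}
$$

among the vectors admissible for $\kappa(M_2)$. The maximum is at least $\kappa(M_1)/2$, while $\mathcal J<\kappa(M_1)/2$ on the sphere $\|v\|^2=M_2$. Truncation to $[0,1]$ strictly improves any vector outside $[0,1]^N$. So $u$ is a nonconstant interior maximizer, and $k:=\mathcal P(u)/\mathcal D(u)>k_0$.

Put $W=M_1+\|u\|^2$ and $\Xi(v)=\big((M_1+\|v\|^2)/W\big)^{-\alpha}$. The function $\mathcal P\Xi-k\mathcal D$ has a local maximum at $u$. There,

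$$
\Xi=1,\qquad\nabla\Xi=-2\alpha u/W,\qquad\nabla^2\Xi\succeq-(2\alpha/W)I.
$$

Let $\epsilon=2\alpha\mathcal P(u)/W$. Since $|f(s)|\le\ell|s|/2$, we have $0<\epsilon\le\alpha\ell/2$. The first- and second-order conditions give

$$
kLu=f(u)-\epsilon u,\qquad\operatorname{diag}f'(u)-\epsilon I-kL\preceq\frac{4\alpha\|f(u)\|\,\|u\|}{W}I\preceq2\alpha\ell I.
$$

The entries of $u$ form a finite set. We can therefore choose $\zeta\in C^1(\mathcal I)$ with $|\zeta|,|\zeta'|\le1$, $\zeta(u_i)=0$ and $\zeta'(u_i)=-1$ for all $i$. Then $u$ is a stable pattern for

$$
\tilde f(s)=f(s)-\epsilon s+3\alpha\ell\,\zeta(s).
$$

Moreover $\|\tilde f-f\|_{C^1}\le C\alpha$, with $C$ independent of $G$. For small $\alpha$, the function $\tilde f$ comes from a motif in $\mathcal O$, contrary to the hypothesis. This proves (17).

*3) Doubling.* Put $\lambda_0=c_2/(3k_0)$ and choose $T\ge1$ with $c_2T^\alpha\ge4\ell$. For $\lambda\le\lambda_0$, let $M_1=C_2\mathcal V(\lambda)$ and $M_2=TM_1$.

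If $M_2\le\theta^2N$, then (16) and (17) give $\kappa(M_2)\ge2\ell/\lambda$, and (15) gives $\mathcal V(\lambda/2)\le M_2/\theta^2$. Otherwise the same bound follows from $\mathcal V\le N$. So (14) holds with $C_1=TC_2/\theta^2$. ∎

**Proposition VI.2.** *A family of finite connected vertex-transitive graphs that satisfies (14), with common constants, is spectrally doubling.*

*Proof.* Let $\varphi$ attain $\mathcal V(\lambda)$. The kernel

$$
\frac N{|\Gamma|}\sum_{\sigma\in\Gamma}\varphi(\sigma x)\varphi(\sigma y)
$$

has entries in $[0,1]$, energy at most $\lambda$ and row sums $\mathcal V(\lambda)$. By Lemma IV.1,

$$
n(2\lambda)\ge\frac N{4\mathcal V(\lambda)}.\tag{18}
$$

For the opposite bound, fix $b\ge1$ with $4C_1^2e^{-b/2}\le1$, and let $4b\lambda\le\lambda_0$. Now let $\varphi$ attain $\mathcal V(b\lambda)$, and put $K=K_{E(\lambda)}$. Take a centered Gaussian vector $\xi$ with covariance $bK$, and set $\Phi=\varphi e^{\xi-b}$. Then

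$$
\mathbb E\,\Phi(x)\Phi(y)=\varphi(x)\varphi(y)e^{-b(1-K(x,y))}.
$$

It follows that $\mathbb E\|\Phi\|^2=1$ and $\mathbb E\langle\Phi,L\Phi\rangle\le b\lambda+b\,e(K)\le2b\lambda$. By (4), each row of $K$ has at most $4N/n(\lambda)$ entries that are at least $1/2$. Hence

$$
\mathbb E\|\Phi\|_1^2\le M:=e^{-b/2}\mathcal V(b\lambda)+4N/n(\lambda).
$$

Some realization therefore satisfies

$$
\frac{\langle\Phi,L\Phi\rangle}{4b\lambda}+\frac{\|\Phi\|_1^2}{2M}\le\|\Phi\|^2,
$$

which gives $\mathcal V(4b\lambda)\le2M$. By (14), $\mathcal V(b\lambda)\le C_1^2\mathcal V(4b\lambda)$. Absorbing this term yields $\mathcal V(4b\lambda)\le16N/n(\lambda)$.

Finally, for $8b\lambda\le\lambda_0$, we combine this bound with (14) and (18):

$$
n(2\lambda)\le\frac{16N}{\mathcal V(8b\lambda)}\le\frac{CN}{\mathcal V(\lambda/2)}\le4C\,n(\lambda).\qquad∎
$$

*Proof of Theorem II.1(b).* Let $\mathcal U_j$ be the set of motifs in $\mathcal U$ that have a stable pattern on some $G\in\mathcal F$ at some gain $k>j$. It is open by the implicit function theorem. If it were not dense, Propositions VI.1 and VI.2 would make $\mathcal F$ spectrally doubling. By Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$ set. ∎

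The last proposition explains the role of Assumption 2. Near a balanced motif, a common gain does require a lower bound on the algebraic connectivity.

**Proposition VI.3.** *Let $\mathcal F$ be a family of finite connected graphs of bounded degree with $\inf\lambda_2=0$, and let $k>0$. Every $C^1$ neighborhood of a regular motif with $F(1)=0$ contains a motif with a stable pattern at gain $k$ on some $G\in\mathcal F$.*

*Proof.* By Cheeger's inequality, along a sequence of graphs there are vertex sets $S$ with $m=|S|\le N/2$ and $\mathcal D(1_S)=o(m)$. For small $\alpha>0$, let $u$ minimize

$$
k\mathcal D(v)-\mathcal P(v)+\frac\alpha m\big(\|v\|^2-m\big)^2
$$

over $\mathcal I^N$. Since $F\le0$, all three terms are nonnegative, so each is $o(m)$ at $u$. In particular $\epsilon:=4\alpha(\|u\|^2-m)/m\to0$. A constant vector of this norm has $-\mathcal P\ge cm$, so $u$ is nonconstant.

For small $\epsilon$, the signs of $f(s)-\epsilon s$ at the endpoints of $\mathcal I$ force $u$ to be interior. Thus $kLu=f(u)-\epsilon u$ and, far along the sequence,

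$$
\operatorname{diag}f'(u)-\epsilon I-kL\preceq8\alpha uu^T/m\preceq9\alpha I.
$$

With $\zeta$ as before, $u$ is a stable pattern for $f(s)-\epsilon s+10\alpha\zeta(s)$. ∎

## VII. Examples

*Motifs.* Assumption 1 admits Hill functions with exponent at least one, at parameters where the motif is nondegenerately bistable. It also admits the piecewise affine model of [1, Section V], under the bistability condition imposed there. In the notation of [1], that model is unbalanced exactly when $V_1V_2/(\gamma_1\gamma_2)\ne2\theta+\delta$. The symmetric parameters of [1, Fig. 3] give equality, so Theorem II.1 does not cover that particular choice.

*Rings, lines, tori and grids.* On a torus with sides $m_1,\dots,m_d$, with $d$ fixed, $n(\lambda)$ is comparable to $\prod_i(1+m_i\sqrt\lambda)$ for $\lambda\le1$. These graphs are therefore spectrally doubling.

A solution on a line or rectangular grid extends by reflection to a torus with doubled sides. Its positive eigenvector extends too, so $\mu$ is unchanged. By Theorems II.1(a) and III.1, each unbalanced motif has one gain above which all these networks synchronize almost globally.

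Unstable patterns survive far beyond this gain. Suppose that $k\lambda_2<f'(\theta)$ and that $f'(\theta)/k$ is not an eigenvalue of $L$. Extend $f$ linearly outside $[0,1]$. The coercive function $k\mathcal D-\mathcal P$ has two nondegenerate constant minima, and the constant $\theta$ has Morse index at least two. The Morse inequalities then force a nonconstant critical point. On rings and lines this persists up to gains of order $N^2$. The ratio between the two thresholds discussed in [1] therefore grows at least as $N^2$.

*Expanders and nilpotent groups.* Vertex-transitive expander families are spectrally doubling. So are their Cartesian products with tori of fixed dimension, because the counting function of a product lies between $n'(\lambda/2)n''(\lambda/2)$ and $n'(\lambda)n''(\lambda)$. Theorem V.1 also applies directly, with $H$ trivial, to Cayley graphs of bounded degree of finite nilpotent groups of bounded step.

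*Cube-connected cycles.* These cubic vertex-transitive graphs have vertex set $\mathbb Z_2^m\times\mathbb Z_m$, with $(x,i)$ adjacent to $(x,i\pm1)$ and $(x+e_i,i)$. A Fourier transform in $x$ splits $L$ into the blocks $L_{\rm ring}+2\operatorname{diag}1_T$, one for each $T\subset\mathbb Z_m$. Hence $\lambda_2$ is of order $m^{-2}$, that is, $(\log N)^{-2}$.

Doubling would then give $n(\lambda_*)\le m^{O(1)}$. However, every $T$ that avoids a fixed arc of length $C/\sqrt{\lambda_*}$ contributes an eigenvalue at most $\lambda_*$, so $n(\lambda_*)\ge2^{m-O(1)}$. Theorem II.1(b) therefore applies. Although these graphs are far better connected than rings, a generic motif in $\mathcal U$ has no size-independent synchronizing gain on them.

## VIII. Conclusion

On connected vertex-transitive graphs of bounded degree, all unbalanced bistable motifs synchronize almost globally at size-independent gains if and only if the small Laplacian eigenvalues satisfy a doubling condition. Two mechanisms account for every such family: a spectral gap, which removes patterns, and finite-dimensional geometry, which makes the remaining patterns unstable.

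Several questions remain open. The gain $k^*$ is not explicit. The converse concerns generic motifs and does not decide the behavior of a prescribed Hill function. We also do not have a full criterion for graphs without symmetry, or for motifs in which both species diffuse.

## Appendix

### A. Approximate groups

A finite subset $S$ of a group is an *$M$-approximate group* if it is symmetric, contains the identity, and satisfies $S^2\subset YS$ for a symmetric $Y\subset S^3$ with $|Y|\le M$.

**Theorem A.1** [11, Theorem 1.6]. *For each $M$ there are $p,q_0$ with the following property. If $S$ is an $M$-approximate group in a group $\Gamma$, there are a subgroup $\Gamma_0$ and a finite normal subgroup $H_0\lhd\Gamma_0$ such that $H_0\subset S^4$, the group $\Gamma_0/H_0$ is nilpotent of step at most $p$, and $q_0$ left cosets of $\Gamma_0$ cover $S$.*

### B. Groups of polynomial growth

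Let $\mathbb F$ be the free group on $a_1,\dots,a_D$, and let $\mathbb F_q$ be the intersection of its subgroups of index at most $q$. This is a normal subgroup of finite index, so it is free of finite rank. Let $\Lambda$ be the quotient of $\mathbb F$ by the $(p+1)$th term of the lower central series of $\mathbb F_q$.

If a group has a nilpotent subgroup of step at most $p$ and index at most $q$, every homomorphism from $\mathbb F$ to that group sends $\mathbb F_q$ into the subgroup. It therefore factors through $\Lambda$. This reduction to one fixed group is also used in [11, Section 11].

The image $\Lambda_0$ of $\mathbb F_q$ is a free nilpotent group. It is a cocompact lattice in the corresponding free nilpotent Lie group $\mathbb G$ [18, Ch. II]. This is a Carnot group: it is connected, simply connected and nilpotent, and it has automorphisms $\delta_t$ that multiply its left-invariant Carnot–Carathéodory distance by $t$ and its Haar measure by $t^d$. Balls of radius $r\ge1$ in $\Lambda$ have cardinality comparable to $r^d$.

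Write each $x\in\Lambda$ as $x_0t$, with $x_0\in\Lambda_0$ and $t$ in a fixed transversal containing $e$. Set $\iota_r(x)=\delta_{1/r}(x_0)$. The image of $\iota_r$ is $O(1/r)$-dense. The distance between $\iota_r(x)$ and $\iota_r(y)$ is comparable to $|x^{-1}y|/r$, up to an additive $O(1/r)$. We normalize Haar measure so that $r^{-d}\sum_x\phi(\iota_r(x))\to\int\phi$ for $\phi\in C_c(\mathbb G)$.

**Theorem B.1** [19, Theorem 5.1]. *Let $\Lambda$ be a finitely generated group with polynomial growth of degree $d$. Let $\nu$ be a symmetric probability measure whose support is finite, generates $\Lambda$ and contains $e$. There is $C$ such that, for $j\ge1$ and $a\in\operatorname{supp}\nu$,*

$$
\nu^{*j}(x)+\sqrt j\,\big|\nu^{*j}(xa)-\nu^{*j}(x)\big|\le Cj^{-d/2}e^{-|x|^2/(Cj)},
$$

*and $\nu^{*j}(x)\ge C^{-1}j^{-d/2}e^{-C|x|^2/j}$ whenever $|x|\le j/C$.*
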